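# Two Problems for the Price of One

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The third chapter of Kelly's *The Logic of Reliable Inquiry* ends by looking for the weakest background assumption under which a problem can be solved in the limit. It finds that, unless the problem is solvable outright, there is none: every sufficient assumption can be weakened by admitting one more data stream.[1] So the price of a problem cannot be given by a single assumption. It can still be given by the family of *all* sufficient assumptions, and these families can be compared.

Suppose that every assumption under which one problem is solvable makes a second problem solvable too. Must there be a reason? The obvious reason would be a *reduction*: one fixed procedure that watches the data, listens to any successful method for the first problem, and thereby solves the second. But our supposition seems to promise much less. It allows the solution to the second problem to be designed afresh for each assumption, with full knowledge of that assumption.

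I will show that a reduction nevertheless exists whenever the first problem is Borel and the second is to assess countably many Borel hypotheses by Borel standards of convergence. The two problems may be held to entirely different standards. Observation is passive, methods need not be computable, and no deadlines are imposed. The result extends to all Borel questions with finitely many answers, but not to all those with countably many.

Let $\mathcal N=\omega^\omega$ be the space of data streams. Conjectures are coded by natural numbers, so conjecture streams also lie in $\mathcal N$. A *task* is a set $R\subseteq\mathcal N\times\mathcal N$, where $(\varepsilon,c)\in R$ means that the conjecture stream $c$ succeeds on $\varepsilon$. For arbitrary $\mathcal K\subseteq\mathcal N$, define:

> *$f$ solves $R$ given $\mathcal K$* $\Leftrightarrow$ $f:\mathcal K\to\mathcal N$ is continuous and $(\varepsilon,f(\varepsilon))\in R$ for each $\varepsilon\in\mathcal K$.
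>
> *$\mathcal K$ suffices for $R$* $\Leftrightarrow$ some $f$ solves $R$ given $\mathcal K$.
>
> *$S$ is no costlier than $R$* $\Leftrightarrow$ every $\mathcal K$ that suffices for $R$ suffices for $S$.
>
> *$S$ reduces to $R$* $\Leftrightarrow$ there is a continuous $M:R\to\mathcal N$ such that $(\varepsilon,M(\varepsilon,r))\in S$ for each $(\varepsilon,r)\in R$.

A continuous function is a method that may wait for more data before making its next conjecture. Waiting makes no difference to Kelly's paradigms of success with certainty, in the limit, gradually, or with $n$ mind changes starting with $b$. The pauses can be filled by repeating the last conjecture (initially $b$), and the certainty sign can be withheld until the conjecture following it is ready.

A standing assumption $\mathcal K_0$ is imposed by intersecting $R$ with $\mathcal K_0\times\mathcal N$. A countable range of hypotheses is handled by a *product* of tasks, in which one conjecture stream codes a successful stream for each factor. An assumption suffices for a product just in case it suffices for each factor. Likewise, a product reduces to $R$ just in case each factor does.

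**Example 1 Matter and mind**

Assume binary data. Infinite divisibility, $h_{inf}$, says that infinitely many 1s occur. Computable cognition, $h_{comp}$, says that the stream is computable. Kelly finds them dual in difficulty, and neither is decidable in the limit. But their prices differ.

Recall that a hypothesis is verifiable in the limit given $\mathcal K$ just in case its set $C_h$ of correct streams is $\Sigma^0_2$ in $\mathcal K$.[2] Now $C_{h_{inf}}$ has a countable complement, and it is the union of the complement of $C_{h_{comp}}$ with a countable set. So every assumption that makes $h_{comp}$ decidable in the limit does the same for $h_{inf}$. The converse fails for $\mathcal K=C_{h_{inf}}$. This is a perfect Polish space in which the computable streams are countable and dense, and hence not $\Pi^0_2$.

In this example the comparison of prices came from defining one hypothesis in terms of the other. Section 5 shows that for Borel hypotheses decided in the limit it always does.

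Reductions are familiar in learning theory,[3] but I have not found them characterized by sufficient assumptions. The closest analogue is Selman's theorem that $A$ is enumeration reducible to $B$ just in case every oracle that enumerates $B$ enumerates $A$.[4] There a supposition about all oracles yields a reduction; here it is a supposition about all subspaces.

The closest technical precedents are in descriptive set theory. Hurewicz-type theorems locate the difficulty of one Borel set on a compact subspace.[5] Lecomte, extending work of Zamora, characterizes when analytic relations cannot be separated by a countable union of $\Sigma^0_1\times\Sigma^0_\xi$ rectangles, which bears on the definitions in section 5.[6] Our question asks for something these results do not provide: a subspace on which one problem stays hard *while an arbitrary second Borel problem becomes solvable*.

[1] Kelly (1996), chapter 3, section 7, proposition 3.15.

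[2] Kelly (1996), chapter 4. Gradual refutability corresponds in the same way to $\Sigma^0_3$. Refutability in the limit and gradual verifiability correspond to the dual classes. All classes here are boldface.

[3] Freivalds, Kinber, and Smith (1995); Kelly (2007). The notion used here is continuous Weihrauch reduction with the input left unchanged.

[4] Selman (1971).

[5] Louveau and Saint Raymond (1987). A related tool is Saint Raymond's (1976) theorem that continuous surjections between compact metrizable spaces reflect Borel classes.

[6] Lecomte (2019), theorem 1.5.

## 2. Reduction

Two kinds of task will be considered. The first has finitely many answers and any Borel standard of convergence whatever.

> *$S$ is a finite question* $\Leftrightarrow$ there are a finite $k$, a Borel $F:\mathcal N\to k$, and Borel sets $Q_0,\dots,Q_{k-1}\subseteq\mathcal N$ such that $S=\{(\varepsilon,c):c\in Q_{F(\varepsilon)}\}$.

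Assessment is the case $k=2$. For verification in the limit, for instance, $Q_1$ contains the streams that stabilize to 1 and $Q_0$ contains the rest.

The second kind may have any number of answers, but the scientist can say only finitely much that she cannot take back. Call 0 a *blank*, the odd numbers *commitments*, and the positive even numbers *signals*. The *record* $rec(c)$ of a finite or infinite sequence $c$ is its subsequence of commitments. A signal is *recurrent* in $c$ if it occurs infinitely often. Two streams are *alike* if they have the same record and the same recurrent signals.

> *$S$ is revisable* $\Leftrightarrow$ whenever $(\varepsilon,c)\in S$, the record of $c$ is finite and $(\varepsilon,c')\in S$ for each $c'$ alike to $c$.

Stabilizing to a correct answer from an infinite list is a revisable task in disguise. Let the $n$th signal mean "not $n$," and require that exactly one signal fail to recur and that its index be correct. Given a stabilizing stream, cycle through all the signals, blanking out the one for the current conjecture. Conversely, conjecture the $n$ that minimizes $n$ plus the time at which the $n$th signal last occurred (0 if it has not occurred). So the two tasks reduce to each other.

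**Proposition 2 (the reduction theorem)**

*Let $R$ be a Borel task. Let $S$ be a countable product of tasks, each of which is a finite question or a Borel revisable task. Then the following are equivalent:*

(i) *$S$ is no costlier than $R$.*

(ii) *Every compact assumption that suffices for $R$ suffices for $S$.*

(iii) *$S$ reduces to $R$.*

Thus the optimum assumption that is missing among sets of data streams appears when a second channel is added to the data. It is the assumption that the second channel succeeds at $R$. For tasks $S$ of the stated kind, what can be solved under that one assumption is exactly what can be solved under each assumption sufficient for $R$.

The implication (i) ⇒ (ii) is trivial. For (iii) ⇒ (i), if $f$ solves $R$ given $\mathcal K$, then $\varepsilon\mapsto M(\varepsilon,f(\varepsilon))$ solves $S$. The remaining implication occupies the next two sections. It begins with a demon who must supply correct advice along with the data. Let $\mathcal Y=(\omega\cup\{pass\})^\omega$, which is homeomorphic to $\mathcal N$.

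**Proposition 3**

*If $R$ and $S$ are Borel and $S$ does not reduce to $R$, then there is a continuous map $(x,r):\mathcal Y\to R$ such that for no $y$ do the numerical entries of $y$ form an infinite sequence $c$ with $(x(y),c)\in S$.*

*Proof:* In each round the demon plays a datum and a piece of advice, and the scientist plays a number or passes. The scientist wins if the demon's pair of streams is not in $R$, or if her numbers form an infinite sequence that succeeds at $S$ on the data. This game is Borel, and hence determined.[7] A winning strategy for the scientist would be a reduction. So the demon has a winning strategy, and it defines the required map. ■

It is tempting to let $\mathcal K$ be the set of data streams the demon can produce. But he may give different advice on the same data in different plays, so his advice need not amount to a method. We must discard enough plays that the data reveal the play, while keeping enough to defeat every method for $S$.

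[7] Martin (1975).

## 3. Revisable Tasks

The way to make the demon reveal a play is to threaten to succeed. Suppose that he would produce $\varepsilon$ if the scientist fell silent. If she starts instead on a conjecture stream that is right for $\varepsilon$, he must eventually leave $\varepsilon$, and the place where he leaves it shows in the data. Only finitely many signals are spent on the threat, and we will arrange that they do no harm in the limit.[8]

**Proposition 4**

*If $R$ is Borel and $S$ is a Borel revisable task that does not reduce to $R$, then some compact $\mathcal K$ suffices for $R$ but not for $S$.*

*Proof:* Restrict the map of proposition 3 to plays without passes. This yields a continuous $(x,r):\mathcal N\to R$ such that

$$(x(p),p)\notin S\quad\text{for each }p\in\mathcal N.\tag{1}$$

For a finite sequence $u$, let $x_u=x(u0^\omega)$.

*The tree of plays.* A *request* is a triple $(a,D,G)$, where $a$ is a finite sequence of commitments and $D,G$ are finite sets of signals. It is *feasible at $u$* if there is a $c$ with $(x_u,c)\in S$ such that $rec(c)=rec(u)a$ and no member of $G$ is recurrent in $c$.

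If no request is feasible at $u$, then $u$ has no children. Otherwise, list the feasible requests as $q_0,q_1,\dots$, with each occurring infinitely often. We define children $u_j$ and numbers $0=m_0<m_1<\cdots$ by recursion.

Given $m_j$, use continuity to choose $n_j>j$ so that $x(p)|m_j=x_u|m_j$ for every $p$ extending $u0^{n_j}$. Let $c$ witness the feasibility of $q_j=(a,D,G)$. Form the stream

$$p=u\,0^{n_j}\,a\,d\,t,$$

where $d$ lists $D$, and $t$ contains each recurrent signal of $c$ infinitely often and nothing else but blanks. Then $p$ and $c$ are alike, so $(x_u,p)\in S$. By (1), $x(p)\ne x_u$.

Choose $m_{j+1}>m_j$ with $x(p)|m_{j+1}\ne x_u|m_{j+1}$. Let $u_j$ be an initial segment of $p$ that extends $u0^{n_j}ad$ and is long enough to determine $x(p)|m_{j+1}$. Then:

(A) For every $p'$ extending $u_j$, the first disagreement between $x(p')$ and $x_u$ lies in $[m_j,m_{j+1})$.

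(B) The block added in passing from $u$ to $u_j$ has record $a$, contains every signal in $D$, and contains no signal in $G-D$.

Generate a tree in this way from the empty sequence. For a node $u$, let $L_u$ consist of the streams $v0^\omega$, where $v$ is $u$ or a descendant of $u$, together with the unions of the infinite branches through $u$. Thus

$$L_u=\{u0^\omega\}\cup\bigcup_jL_{u_j}.\tag{2}$$

Let $L$ be this set for the root, and let $\mathcal K=x[L]$.

*$\mathcal K$ is compact and suffices for $R$.* Take a sequence in $L$. Suppose some $L_u$ contains infinitely many of its terms while each $L_{u_j}$ contains only finitely many. Then the terms in $L_u$ converge to $u0^\omega$, because $n_j>j$. If there is no such $u$, then there is an infinite branch along which every $L_u$ contains infinitely many terms, and a diagonal subsequence converges to the union of that branch. So $L$ is compact.

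Two distinct members of $L$ lie, for some $u$, in different parts of the union (2). By (A), their images under $x$ differ. Hence $x$ maps $L$ homeomorphically onto $\mathcal K$, and $r\circ(x|L)^{-1}$ solves $R$ given $\mathcal K$.

*$\mathcal K$ does not suffice for $S$.* Suppose $f$ solves $S$ given $\mathcal K$, and put $g(p)=f(x(p))$ for $p\in L$. We find a play that is alike to the response of $g$ to it. Starting with empty sequences, we construct nodes $u^s$ and finite sequences $w^s$ such that $rec(u^s)=rec(w^s)$ and $g(p)$ extends $w^s$ for each $p\in L_{u^s}$.

At stage $s$, let $c=g(u^s0^\omega)$. This stream extends $w^s$ and succeeds on $x_{u^s}$, so its record is finite. Choose an initial segment $w^{s+1}$ of $c$, longer than $w^s$, such that the new block contains all the remaining commitments of $c$ and an occurrence of each recurrent signal of $c$ that is less than $s$. Let $a$ be the record of the new block, let $D$ be the set of signals in it, and let $G$ be the set of signals less than $s$ that are not in $D$. Then $c$ witnesses that $(a,D,G)$ is feasible at $u^s$.

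This request is $q_j$ for infinitely many $j$. By the continuity of $g$, we may choose such a $j$ so large that $g(p)$ extends $w^{s+1}$ for every $p\in L$ extending $u^s0^{n_j}$. Let $u^{s+1}$ be the $j$th child of $u^s$. By (B), the inductive conditions are preserved.

Let $p=\bigcup_su^s$. Then $p\in L$ and $g(p)=\bigcup_sw^s$, and these two streams have the same record. By (B), a signal less than $s$ occurs in the $s$th block of $p$ just in case it occurs in the $s$th block of $g(p)$. So they also have the same recurrent signals. Since $(x(p),g(p))\in S$ and $S$ is revisable, $(x(p),p)\in S$. This contradicts (1). ■

[8] Separating the branches of a continuous map by finite excursions toward points with different values is an idea of Harrington's, used in Steel (1980) to make Wadge reductions injective. Here the excursions are dictated by an arbitrary Borel success relation and must preserve the recurrent signals.

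## 4. Arbitrary Standards of Convergence

An arbitrary Borel standard may depend on every entry of the conjecture stream, so threats need not be harmless. We get around this by replacing the standard with a revisable one, using the structure theory of Wadge degrees.

Fix a finite $k$. For $A,B:\mathcal N\to k$, define:

> $A\le_WB$ $\Leftrightarrow$ $A=B\circ\theta$ for some continuous $\theta:\mathcal N\to\mathcal N$.
>
> $[B]=\{A:A\le_WB\}$.
>
> *$B$ is self-dual* $\Leftrightarrow$ there is a continuous $\theta$ with $B(\theta(z))\ne B(z)$ for all $z$.

For open or closed $X$, say that $A$ *is in $\Gamma$ on $X$* if $A\circ\theta\in\Gamma$ for every continuous $\theta:\mathcal N\to X$. Recall that each nonempty open subset of $\mathcal N$ is homeomorphic to $\mathcal N$, and that each nonempty closed subset is a retract of $\mathcal N$. I will use four known facts about Borel functions from $\mathcal N$ to $k$.[9]

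(W1) The relation $\le_W$ is well-founded.

(W2) If $B$ is self-dual, then each stream has an initial segment $e$ such that $z\mapsto B(ez)$ is strictly below $B$.

(W3) Each class $[B]$ arises from the classes of constant functions by well-founded iteration of the following operations, with every intermediate class again of the form $[B']$ for a Borel $B'$.

- The *sum* of $\Gamma_0,\Gamma_1,\dots$ contains $A$ just in case $\mathcal N$ has a partition into clopen sets $X_i$ such that $A$ is in $\Gamma_i$ on $X_i$.
- The *concatenation* of $\Gamma$ and $\Lambda$ contains $A$ just in case, for some open $X$, $A$ is in $\Gamma$ on $\mathcal N-X$ and in $\Lambda$ on $X$.
- The *$\xi$-jump* of $\Gamma$, for a countable $\xi\ge2$, consists of the functions $A\circ f$ with $A\in\Gamma$ and $f:\mathcal N\to\mathcal N$ a $\Sigma^0_\xi$-measurable map.

(W4) For Borel $B,F$ and nonempty closed $\mathcal K$, either there is a continuous $\theta:\mathcal N\to\mathcal N$ with $B(\theta(\varepsilon))\ne F(\varepsilon)$ for all $\varepsilon\in\mathcal K$, or there is a continuous $\theta:\mathcal N\to\mathcal K$ with $B=F\circ\theta$.

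A *revisable standard* is a tuple $(V_j)_{j<k}$ of pairwise disjoint Borel sets of streams with finite records, each closed under alikeness. Define:

> *$(V_j)$ captures $\Gamma$* $\Leftrightarrow$ for each $A:\mathcal N\to k$, we have $A\in\Gamma$ just in case there is a continuous $g$ with $g(\varepsilon)\in V_{A(\varepsilon)}$ for all $\varepsilon$.

In that case, for open or closed $X$, the function $A$ is in $\Gamma$ on $X$ just in case there is such a $g$ on $X$. This follows by composing with a homeomorphism or a retraction.

**Proposition 5**

*For each Borel $B:\mathcal N\to k$, some revisable standard captures $[B]$.*

*Proof:* We use induction on (W3). For the constant $j$, let $V_j$ contain all streams with finite records, and let the other sets be empty.

*Sum.* Let the first commitment announce an index $i$. Judge the stream, with that commitment deleted, by the standard for $\Gamma_i$. Given the partition, announce $i$ on $X_i$ and continue with a successful function for $X_i$. Conversely, given a successful $g$, the sets on which the various indices are announced form a clopen partition of the required kind.

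*Concatenation.* Rename the commitments so as to free one, called *switch*. Judge a stream without a switch by the standard for $\Gamma$. Judge a stream with a finite record and exactly one switch by applying the standard for $\Lambda$ to what follows the switch. Reject all other streams.

Given a successful $g$, let $X$ be the open set on which it switches. Then $A$ is in $\Gamma$ off $X$ and in $\Lambda$ on $X$. Conversely, let $g_0$ succeed on $\mathcal N-X$ and $g_1$ on $X$, and extend $g_0$ continuously to $\mathcal N$. Follow $g_0$ until the data guarantee membership in $X$, then switch and produce $g_1(\varepsilon)$ from its beginning. This defines a successful continuous function.

*Jump.* Identify the signals with natural numbers. Call a map $E:\mathcal N\to\mathcal P(\omega)$ *attainable* if each set $\{\varepsilon:i\in E(\varepsilon)\}$ is $\Pi^0_2$. The recurrent signals of a continuous function form an attainable map. Conversely, every attainable map arises from a continuous function that makes no commitments. To see this, write the $i$th set as a decreasing intersection of open sets, and emit signal $i$ once for each of those open sets that the data are seen to enter.

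For each countable $\xi\ge2$ there is a Borel $W_\xi\subseteq\mathcal P(\omega)$ such that the $\Sigma^0_\xi$ sets are exactly the sets $E^{-1}[W_\xi]$ with $E$ attainable. Let $W_2=\{I:0\notin I\}$. For $\xi>2$, list the ordinals in $[2,\xi)$ as $\xi_0,\xi_1,\dots$, each infinitely often, and split $\omega$ into infinitely many columns. Put $I$ in $W_\xi$ just in case, for some $n$, the $n$th column of $I$ is not in $W_{\xi_n}$.

Now split the signals into columns indexed by finite sequences $e$. Say that a stream *names* $z$ if the $e$th column of its set of recurrent signals is in $W_\xi$ exactly when $e$ is an initial segment of $z$. By the preceding paragraphs, a map $f:\mathcal N\to\mathcal N$ is $\Sigma^0_\xi$-measurable just in case some continuous $g$ without commitments has $g(\varepsilon)$ naming $f(\varepsilon)$ for all $\varepsilon$.

The $\xi$-jump of $[B']$ consists of the functions $B'\circ f$ for such $f$. So it is captured by letting $V_j$ contain the streams with empty record that name some $z$ with $B'(z)=j$. ■

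**Proposition 6**

*If $R$ is Borel and $S$ is a finite question that does not reduce to $R$, then some compact $\mathcal K$ suffices for $R$ but not for $S$.*

*Proof:* Let $S$ be given by $F$ and $(Q_j)$. Call $B:\mathcal N\to k$ *hard* if

(a) $B=F\circ x$ for some continuous $(x,r):\mathcal N\to R$, and

(b) there is no continuous $g$ with $g(z)\in Q_{B(z)}$ for all $z$.

*There is a hard function.* Take the map of proposition 3, and suppose that $g:\mathcal Y\to\mathcal N$ is continuous with $g(y)\in Q_{F(x(y))}$ for all $y$. Build a play $y$ as follows. When $m$ numbers have been played, play the value of $g(y')_m$ if it is the same for all $y'$ extending the play so far, and pass otherwise. By continuity at $y$, infinitely many numbers are played, and they spell out $g(y)$. This contradicts proposition 3. So $F\circ x$ is hard, once $\mathcal Y$ is identified with $\mathcal N$.

By (W1), choose a $\le_W$-minimal hard $B$, with $(x,r)$ as in (a).

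*$B$ is not self-dual.* Otherwise, by (W2), $\mathcal N$ is partitioned into basic open sets, given by sequences $e$, for which $z\mapsto B(ez)$ is strictly below $B$. Each of these functions satisfies (a), so by minimality it violates (b). Piecing together the resulting continuous functions shows that $B$ violates (b) too.

*The revisable substitute.* By proposition 5, let $(V_j)$ capture $[B]$. Consider the task of giving a *wrong* answer by this standard:

$$S'=\{(\varepsilon,c):c\in V_j\text{ for some }j\ne F(\varepsilon)\}.$$

This task is Borel and revisable. Suppose $M$ reduced it to $R$. Let $A(z)$ be the unique $j$ with $M(x(z),r(z))\in V_j$. Then $A\in[B]$, and $A(z)\ne F(x(z))=B(z)$ for all $z$, so $B$ would be self-dual. Hence $S'$ does not reduce to $R$. By proposition 4, some compact $\mathcal K$ suffices for $R$ but not for $S'$. In particular, $\mathcal K$ is nonempty.

Apply (W4). In the first alternative, $B\circ\theta\in[B]$, so there is a continuous $g$ with $g(\varepsilon)\in V_{B(\theta(\varepsilon))}$ for all $\varepsilon$. This $g$ would solve $S'$ given $\mathcal K$. So the second alternative holds, and $B=F\circ\theta$ for a continuous $\theta:\mathcal N\to\mathcal K$. If $f$ solved $S$ given $\mathcal K$, then $f\circ\theta$ would violate (b). ■

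*Proof of proposition 2:* It remains to show (ii) ⇒ (iii). If $S$ does not reduce to $R$, then one of its factors does not. Apply proposition 4 or proposition 6 to that factor. ■

One consequence can be stated without mentioning inquiry: a non-self-dual Borel Wadge degree pulled back along a continuous map is already attained on a compact set where the map is one-to-one.

**Proposition 7**

*Let $\varphi:\mathcal N\to\mathcal N$ be continuous, let $F:\mathcal N\to k$ be Borel with $k$ finite, and suppose that $B=F\circ\varphi$ is not self-dual. Then there are a compact set $L$ on which $\varphi$ is injective and a continuous $\theta:\mathcal N\to L$ with $B=B\circ\theta$.*

*Proof:* Let $R=\{(\varphi(z),z):z\in\mathcal N\}$ and $S=\{(\varepsilon,c):B(c)\ne F(\varepsilon)\}$. Then $S$ is a finite question, and a reduction of $S$ to $R$ would make $B$ self-dual. So some compact $\mathcal K$ suffices for $R$, by a function $f$, but does not suffice for $S$. By (W4), $B=F\circ\theta'$ for a continuous $\theta':\mathcal N\to\mathcal K$. Since $\varphi\circ f$ is the identity on $\mathcal K$, we may take $L=f[\mathcal K]$ and $\theta=f\circ\theta'$. ■

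[9] (W1) is from van Engelen, Miller, and Steel (1987), theorem 3.2. (W2) is in Kihara and Montalbán (2019), proposition 2.6, where it is traced to Steel, Van Wesep, and Block. (W3) restates their propositions 1.8 and 1.9, with the definitions in their sections 3.2 and 3.4; it builds on work of Wadge, Louveau, Duparc, and Selivanov. Numbers refer to the arXiv version. (W4) is Wadge's lemma. Let $\rho$ retract $\mathcal N$ onto $\mathcal K$, and apply Borel determinacy to the game in which the players produce $z$ and $y$, and the second wins just in case $B(y)\ne F(\rho(z))$.

## 5. Verification in the Limit and Gradual Refutation

For Kelly's limiting and gradual paradigms, we can say just what an assumption is bound to buy along with $H$.

**Proposition 8**

*Let $\mathcal K_0$ be Borel. Let $H=\{h_0,h_1,\dots\}$ and $h$ be hypotheses whose correctness sets $C_0,C_1,\dots$ and $C_h$ are Borel.*

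(a) *The hypothesis $h$ is verifiable in the limit given every $\mathcal K\subseteq\mathcal K_0$ given which $H$ is verifiable in the limit $\Leftrightarrow$ $C_h$ agrees on $\mathcal K_0$ with a countable union of sets*

$$P\cap C_{i_1}\cap\dots\cap C_{i_m}\qquad(m\ge0,\ P\text{ closed}).$$

(b) *The same holds for gradual refutation, with $\Pi^0_2$ sets $P$ in place of closed ones.*

*Proof:* (⇐) The classes $\Sigma^0_2$ and $\Sigma^0_3$ in $\mathcal K$ are closed under finite intersections and countable unions.

(⇒) We take the advice to be a countable array $c=(c_t)$ of binary sequences. A *box* is a set of arrays specified by finitely many constraints. Each constraint either fixes a finite initial segment of a coordinate or *freezes* a coordinate at a particular eventually zero sequence. There are countably many boxes. If $Z$ is a box and $\{\varepsilon\}\times Z$ meets an open set, then $Z$ can be shrunk, without freezing anything new, so that $\{\varepsilon\}\times Z$ lies inside that set. To *advance* an unfrozen coordinate is to append a 1 to its fixed initial segment.

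(a) Let $(\varepsilon,c)\in R$ just in case $\varepsilon\in\mathcal K_0$ and, for each $i$, $c_i$ is eventually zero exactly when $\varepsilon\in C_i$. The assumptions sufficient for $R$ are the subsets of $\mathcal K_0$ given which $H$ is verifiable in the limit. By proposition 2, verifying $h$ in the limit reduces to $R$. Stabilization to 1 is a $\Sigma^0_2$ condition, so there are closed sets $P_n$ such that, for $(\varepsilon,c)\in R$,

$$\varepsilon\in C_h\Leftrightarrow(\varepsilon,c)\in\bigcup_nP_n.$$

Let $T(Z,n)$ be the set of all $\varepsilon$ such that $\{\varepsilon\}\times Z\subseteq P_n$ and $\varepsilon\in C_i$ for each $i$ frozen in $Z$. This set has the required form. If $\varepsilon\in\mathcal K_0\cap T(Z,n)$, then $Z$ contains a $c$ with $(\varepsilon,c)\in R$, so $\varepsilon\in C_h$.

Suppose that $\varepsilon\in\mathcal K_0$ lies in no $T(Z,n)$. Build decreasing boxes, freezing only coordinates $i$ with $\varepsilon\in C_i$. At stage $n$, the current $\{\varepsilon\}\times Z$ is not contained in $P_n$, so shrink $Z$ until it misses $P_n$. Then freeze coordinate $n$ if $\varepsilon\in C_n$, and advance each unfrozen coordinate $i\le n$. The resulting array $c$ has $(\varepsilon,c)\in R-\bigcup_nP_n$. So $\varepsilon\notin C_h$.

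(b) Now the coordinates are pairs $(i,j)$, listed as $t_0,t_1,\dots$, and $(i,j)$ is said to lie in row $i$. Let $(\varepsilon,c)\in R$ just in case $\varepsilon\in\mathcal K_0$ and, for each $i$, some coordinate in row $i$ has infinitely many 1s exactly when $\varepsilon\in C_i$. The assumptions sufficient for $R$ are the subsets of $\mathcal K_0$ in which each $C_i$ is $\Sigma^0_3$. By proposition 2, there are open sets $O_{n,m}$ such that, for $(\varepsilon,c)\in R$,

$$\varepsilon\in C_h\Leftrightarrow\exists n\,\forall m\ (\varepsilon,c)\in O_{n,m}.$$

For a box $Z$ and a finite set $J$ of coordinates unfrozen in $Z$, let $T(Z,J,n)$ be the set of all $\varepsilon$ such that

- $\varepsilon\in C_i$ for each row $i$ that meets $J$, and
- $\{\varepsilon\}\times Z'$ meets $O_{n,m}$ for every $m$ and every box $Z'\subseteq Z$ that freezes nothing in $J$.

The second condition is $\Pi^0_2$, so this set has the required form.

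Let $\varepsilon\in\mathcal K_0\cap T(Z,J,n)$. Choose a set $J^*\supseteq J$ of coordinates unfrozen in $Z$ that meets row $i$ exactly when $\varepsilon\in C_i$. Build decreasing boxes inside $Z$, never freezing a member of $J^*$. At stage $m$, shrink the box so that its product with $\{\varepsilon\}$ lies in $O_{n,m}$. Then, among $t_0,\dots,t_m$, advance the members of $J^*$ and freeze the rest. The resulting $c$ has $(\varepsilon,c)\in R\cap\bigcap_mO_{n,m}$. So $\varepsilon\in C_h$.

Finally, suppose that $\varepsilon\in\mathcal K_0$ lies in no $T(Z,J,n)$. Build decreasing boxes $Z$ and increasing finite sets $J$, starting with no constraints and $J$ empty, and always maintaining the first condition above. At stage $n$ the second condition must fail. So shrink $Z$, freezing nothing in $J$, until $\{\varepsilon\}\times Z$ misses some $O_{n,m}$. If $\varepsilon\in C_n$, add an unfrozen coordinate of row $n$ to $J$. Then freeze $t_n$ unless it is in $J$, and advance all members of $J$. The resulting $c$ has $(\varepsilon,c)\in R$, and for each $n$ the pair $(\varepsilon,c)$ lies outside some $O_{n,m}$. So $\varepsilon\notin C_h$. ■

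Taking complements gives the corresponding results for refutation in the limit and gradual verification. Decision in the limit is verification in the limit of a hypothesis and its negation.[10] So for decision, the condition is that both $h$ and its negation be definable as in (a) from the members of $H$ and their negations. In particular, two countable Borel ranges are decidable in the limit under the same assumptions just in case each is definable in this way from the other.

[10] Kelly (1996), proposition 3.4.

## 6. Where Reduction Fails

One might now expect that price determines reducibility for all Borel tasks. It does not, even when there are only countably many possible data streams. So "finite" cannot be replaced by "countable" in the definition of a finite question.

**Proposition 9**

*There are a compact task $R$ and a closed task $S$, both concerning one countable compact set of data streams, such that $S$ is no costlier than $R$ but does not reduce to $R$.*

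*Proof:* Let $e_i=0^i10^\omega$ and $e_\infty=0^\omega$. Fix a pairing bijection, and put $\varepsilon^{i,n}=e_{\langle i,n\rangle}$ and $\varepsilon^*=e_\infty$. Each $\varepsilon^{i,n}$ is isolated among these streams, and any sequence of distinct ones converges to $\varepsilon^*$.

For $R$, the only successful stream on $\varepsilon^{i,n}$ is $e_i$, and the successful streams on $\varepsilon^*$ are all the $e_i$ with $i\le\infty$. For $S$, the successful streams on $\varepsilon^{i,n}$ are the constant stream $i^\omega$ and the stream $0^in0^\omega$, and every stream succeeds on $\varepsilon^*$. Nothing succeeds on any other data. Then $R$ is compact and $S$ is closed.

Let $f$ solve $R$ given $\mathcal K$. There are three cases.

- If $\varepsilon^*\notin\mathcal K$, then $\mathcal K$ is discrete, and so it suffices for $S$.
- If $f(\varepsilon^*)=e_i$ with $i$ finite, then by continuity all but finitely many members of $\mathcal K$ have first index $i$. Answer $j^\omega$ on each $\varepsilon^{j,n}$ and $i^\omega$ on $\varepsilon^*$.
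- If $f(\varepsilon^*)=e_\infty$, then by continuity each first index occurs only finitely often in $\mathcal K$. Answer $0^in0^\omega$ on each $\varepsilon^{i,n}$ and $0^\omega$ on $\varepsilon^*$.

In the last two cases the answers given depend continuously on the data in $\mathcal K$. So $S$ is no costlier than $R$.

Suppose $M$ were a reduction. For fixed $i$, the pairs $(\varepsilon^{i,n},e_i)$ converge to $(\varepsilon^*,e_i)$. The streams $0^in0^\omega$ have no convergent subsequence as $n$ varies, so $M(\varepsilon^*,e_i)=i^\omega$. These values diverge as $i$ increases, although $(\varepsilon^*,e_i)$ converges to $(\varepsilon^*,e_\infty)\in R$. This contradicts the continuity of $M$. ■

Nor can the restriction to Borel hypotheses simply be dropped.

**Proposition 10**

*Assume the continuum hypothesis, and let the data be binary. There are a countable range $H$ and a hypothesis $h$ such that deciding $h$ in the limit is no costlier than deciding $H$ in the limit, but does not reduce to it.*

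*Proof:* We use a Sierpiński–Zygmund function.[11] List the binary streams as $\varepsilon^\xi$ and the Borel maps $2^\omega\to2^\omega$ as $\varphi_\xi$, for $\xi<\omega_1$. Choose $g(\varepsilon^\xi)\in2^\omega$ different from $\varphi_\eta(\varepsilon^\xi)$ for all $\eta\le\xi$. Let $h_i$ say that $g(\varepsilon)_i=1$, and let $H$ consist of these hypotheses.

If $H$ is decidable in the limit given $\mathcal K\subseteq2^\omega$, then $g$ agrees on $\mathcal K$ with a Borel map, so $\mathcal K$ is countable. Hence every hypothesis is decidable in the limit given $\mathcal K$. But there are only continuum many continuous functions on the task of deciding $H$, and each serves as a reduction for at most one correctness set. There are more than continuum many subsets of $2^\omega$. ■

Deadlines must be excluded as well. If all the hypotheses "$\varepsilon_t=1$" are decidable by one fixed stage $n$ given $\mathcal K\subseteq2^\omega$, then $\mathcal K$ has at most $2^n$ members. So infinite divisibility is decidable with certainty given $\mathcal K$. Yet correct answers about those hypotheses merely repeat the data, and are no help in deciding infinite divisibility.

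[11] Sierpiński and Zygmund (1923).

## Exercises

1. Prove the analogue of proposition 8 for verification with certainty, with $P$ open. Show that it needs no Borel assumption. (Use an assumption consisting of a convergent sequence and its limit.)

\*2. Characterize the Borel tasks $S$ for which (i) and (iii) of proposition 2 are equivalent for every Borel $R$. I do not know the answer.
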